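# The Memory Needed for Self-Stabilizing Learning in Terminal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player repeatedly plays an unknown terminal game, observing only his own positions and the outcome. He owns $n$ positions, each with at least two moves, and the plays may start anywhere. We study deterministic finite-state learning rules that are *self-stabilizing*: they must be effective at all winning (or all drawing) positions, whatever the initial content of the memory. We prove that the rule LNWT of Böhme, Göring, Tuza and Unger is the only such rule for winning that stores nothing but the current strategy, and that for $n\ge2$ there is none for drawing. If every position has two moves, then $\Theta(n\log n)$ bits are necessary and sufficient for learning to draw, even with no bound prescribed on the number of losses. The same amount is necessary and sufficient for learning to win after polynomially many plays not won. With $O(n)$ bits, the number of such plays is $n^{\Omega(\log n)}$ in the worst case.

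## 1 Introduction

Böhme, Göring, Tuza and Unger [1] showed that a player can learn a terminal game by trial and error, remembering only his current strategy between plays. Their rule LNWT advances cyclically every move that he made in a play not won. It learns to win from any initial strategy, but it may lose $2^n-1$ plays in a game with $n$ binary choices, and its analogue LLT does not learn to draw. Their rule LLP advances only one move. It learns to draw, and in acyclic games to win, with linearly many losses.

The rule LLP, however, must start from a prescribed strategy, and it never returns to a discarded move. A single wrong report, or a change in the game, can ruin it permanently.

We ask whether the speed of one rule can be combined with the robustness of the other, and at what cost in memory. Following Dijkstra [2], we call a rule *self-stabilizing* if it works from every initial state. All our rules are deterministic. They observe only the player's own positions and the outcome, and, as in [1], the plays may start anywhere. Memory is measured in bits. For this overview, suppose that the player has $n$ positions with two moves each, so that a strategy takes $n$ bits.

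In Section 3 we prove that, with $n$ bits, LNWT is the *only* self-stabilizing rule for winning, and that for $n\ge 2$ there is no self-stabilizing rule for drawing. In Section 4 we give self-stabilizing rules with $O(n\log n)$ bits that learn to draw after $O(n)$ losses and to win after $O(n^2)$ plays not won.

Our main result, in Section 5, is that this amount of memory is necessary. Every self-stabilizing rule for drawing needs $\Omega(n\log n)$ bits, however slowly it learns. A self-stabilizing rule for winning that fails at most $K\ge n$ times at each winning position needs $\Omega(n\log^2 n/\log K)$ bits. The rule may use its memory in any way, and may change moves at positions that were not visited.

The closest work outside [1] that we know of concerns the exploration of undirected graphs. LNWT is a relative of the rotor-router [9]. Menc, Pająk and Uznański [8] proved that the rotor-router is optimal in space and in worst-case time among agents that carry no memory and do not see the entry port. Sudo, Ooshita and Kamei [10] obtained faster self-stabilizing exploration by using more memory. Neither setting has an opponent who chooses the positions visited.

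Our algorithms adapt familiar devices: latest appearance records [4], bounded time-stamps [5], and the raising of labels in real-time search [7] and in progress measures [6]. Factorial lower bounds on memory are known for infinite games [3], and our use of parts of the memory that are closed under a smaller alphabet is in the same spirit. Those bounds use arenas designed for the purpose, whereas here the interaction is fixed by the learning problem. We know of no earlier superlinear memory bound for this problem.

**Standard notation.** Logarithms are to base 2. We write $A-x$ for $A\setminus\{x\}$.

## 2 Terminal games and learning rules

### 2.1 Games

A *terminal game* is played on a finite directed graph, whose vertices are called *positions*. A position without successors is *terminal*, and every other position belongs to one of the players. We fix a player $p$ and a set $W_p$ of terminal positions.

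A *strategy* of a player selects a successor for each of his positions. A *play* consists of an initial position and a strategy for every player. Its *trace* is the resulting walk, stopped at a terminal position or at the first repetition. Player $p$ *wins* if the trace ends in $W_p$, *loses* if it ends at another terminal position, and *draws* otherwise. A position is *winning* (resp., *drawing*) if some strategy of $p$ wins (resp., does not lose) every play through it.

We use the following standard facts [1, Proposition 3.1 and Corollary 3.2].

(G1) Terminal drawing positions lie in $W_p$. At a drawing position of $p$ some move leads to a drawing position. At a drawing position of another player every move does.

(G2) Terminal winning positions lie in $W_p$, and the winning positions can be given non-negative integer *ranks* as follows. At a winning position of $p$ some move leads to a winning position of smaller rank. At a winning position of another player every move does.

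### 2.2 Rules

A *board* is a set $V$ of $n$ positions together with move sets $M_x=\{0,\dots,d_x-1\}$, where $d_x\ge2$ for all $x\in V$. It is *binary* if all $d_x=2$. Put
$$m=\sum_{x\in V}d_x,\qquad \Delta=\prod_{x\in V}d_x .$$
A game is *on the board* if $V$ is the set of positions of $p$ and the successors of each $x\in V$ are numbered by $M_x$. The rest of the game is unknown to $p$.

The *observation* made in a play consists of the outcome and the subsequence of the trace that lies in $V$. A *rule* for the board has a finite set $Q$ of *states*, a strategy $s_q$ of $p$ for every $q\in Q$, and a function that gives the next state from the present state and the observation. Its *memory* is $\log|Q|$. The independent 1-learning rules of [1] are the rules whose state is just the current strategy.

For learning to win, a *failure* is a play not won and a *good* position is a winning position. For learning to draw, a failure is a lost play and a good position is a drawing position. Accordingly, a rule is a *self-stabilizing W-rule* or *D-rule* if the following holds.

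(S) For every game on the board, every initial state and every sequence of plays in which $p$ follows the rule, each good position occurs in only finitely many failures.

The supremum of these numbers of failures is the *failure bound* of the rule. Condition (S) is W-effectiveness, resp. D-effectiveness, in the sense of [1], required from every initial state.

A finite sequence of observations is *closed* if it returns the rule to the state in which it began. A closed sequence that can be realized in one game can be repeated forever. By (S), it therefore contains no failure through a good position of that game.

### 2.3 Test games and classes

In a *test game*, move $a$ at $x\in V$ leads to a separate position of an opponent, whose set of successors is some non-empty
$$\Gamma(x,a)\subseteq V\cup\{\mathsf{win},\mathsf{loss},\mathsf{loop}\}.$$
Here $\mathsf{win}$ and $\mathsf{loss}$ are terminal, $W_p=\{\mathsf{win}\}$, and $\mathsf{loop}$ is a position of the opponent whose only successor is itself. The move is *open* if $\Gamma(x,a)$ is the whole set. By choosing the initial position and his strategy, the opponent can produce any observation that respects the sets $\Gamma(x,s_q(x))$.

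In the rest of this section we fix a self-stabilizing W-rule or D-rule.

**Proposition 2.1** *If a closed sequence of observations contains a failure through $x\in V$, then every move at $x$ is played in it.*

**Proof.** Suppose that move $a$ is not played at $x$. Let $\Gamma(x,a)=\{\mathsf{win}\}$, and let all other moves be open. The sequence can be realized in this game, and $x$ is good. This contradicts (S). □

A *word* is a non-empty sequence of distinct positions of $V$. It is an *$A$-word* if its letters lie in $A$. To *apply* a word $w$ in state $q$ means to present $w$ as the observation of a lost play. The resulting state is denoted by $qw$.

For $C\subseteq Q$, let $CA^*$ be the set of states reachable from $C$ by zero or more $A$-words. A non-empty set $C$ is *$A$-closed* if $CA^*=C$. A minimal $A$-closed set is an *$A$-class*. Every $A$-closed set contains an $A$-class, distinct $A$-classes are disjoint, and any two states of an $A$-class can be reached from each other by $A$-words.

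**Proposition 2.2** *Let $C$ be $A$-closed, let $S\subseteq A$, and let $a_x\in M_x$ for $x\in S$. Then $C$ contains an $(A\setminus S)$-class in all of whose states $s_q(x)=a_x$ for every $x\in S$.*

**Proof.** By induction it suffices to treat $S=\{x\}$. Suppose that every $(A-x)$-class in $C$ has a state with $s_q(x)\ne a_x$. From any state of $C$ we can reach such a state by $(A-x)$-words, and then apply the word $x$. If we repeat this, some state recurs. We obtain a closed sequence that contradicts Proposition 2.1. □

## 3 Rules that store only a strategy

Let $\pi_x$ be a cyclic permutation of $M_x$ for every $x\in V$. The rules LNWT and LLT of [1] replace $s(x)$ by $\pi_x(s(x))$ at every $x\in V$ visited in a failure, and make no other change. For LNWT a failure is a play not won, and for LLT it is a lost play.

**Theorem 3.1**

*(a) Every self-stabilizing W-rule or D-rule has at least $\Delta$ states.*

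*(b) A rule with $\Delta$ states is a self-stabilizing W-rule if and only if it is LNWT for some choice of the permutations $\pi_x$.*

*(c) If $n\ge2$, no rule with $\Delta$ states is a self-stabilizing D-rule.*

**Proof.** Proposition 2.2 with $A=S=V$ shows that every strategy is $s_q$ for some $q$. This proves (a). That LNWT is effective from every initial strategy is Theorem 4.3 of [1].

Now consider a self-stabilizing rule of either type with $\Delta$ states. Its states may be identified with the strategies. Let $Q_{x,a}=\{q\mid s_q(x)=a\}$. By Proposition 2.2 this set contains a $(V-x)$-class. By the same proposition, the class contains every combination of moves on $V-x$, so it equals $Q_{x,a}$. Thus words without $x$ never change $s(x)$, and they connect any two states of $Q_{x,a}$.

Define a digraph on $M_x$ with an arc $ab$ whenever the word $x$ takes some state of $Q_{x,a}$ into $Q_{x,b}$. Every vertex has an outgoing arc. Every cycle gives a closed sequence in which exactly the moves on that cycle are played at $x$. By Proposition 2.1 every cycle is Hamiltonian. An arc outside a Hamiltonian cycle would create a shorter cycle, so the digraph is a single cycle. Call the corresponding permutation $\pi_x$. The word $x$ then applies $\pi_x$ to $s(x)$ and changes nothing else.

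Let an arbitrary observation $\omega$ take $q$ to $q'$. Complete it to a closed sequence by applying each one-letter word $z$ until the move at $z$ is $s_q(z)$ again. The completion never plays $s_q(z)$ at $z$. We distinguish three cases.

*Case 1: $z$ does not occur in $\omega$.* Then $s_{q'}(z)=s_q(z)$. Otherwise the closed sequence has a failure through $z$ but omits the move $s_q(z)$.

*Case 2: $z$ occurs in $\omega$, and $\omega$ is a failure.* The completion must play $\pi_z(s_q(z))$ at $z$. This happens only if $s_{q'}(z)=\pi_z(s_q(z))$.

*Case 3: $z$ occurs in $\omega$, and $\omega$ is not a failure.* Take the test game in which every move played in $\omega$ has only the continuation prescribed by $\omega$, and all other moves are open. The closed sequence can be realized in it, and $z$ is good. Hence the completion contains no failure through $z$, that is, $s_{q'}(z)=s_q(z)$.

So the rule is LNWT or LLT, according to its type. This proves (b).

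For (c), take distinct $x,y\in V$. Let $\Gamma(x,0)=\{y\}$ and $\Gamma(y,0)=\{x\}$, with all other moves open. Both positions are drawing. Start LLT with $s(x)=0\ne s(y)$. Apply $xy$, and then apply $y$ until $s(y)=0$. Now $s(y)=0\ne s(x)$, so the opponent can continue symmetrically forever. □

In particular, the example in [1, Subsection 4.2] applies to every self-stabilizing W-rule with $n$ bits on a binary board: its failure bound is at least $2^n-1$.

## 4 Learning with additional memory

Both rules of this section give each move $(x,a)$ a *level* $\ell(x,a)$. The levels in use always form an initial segment of the positive integers: if an update leaves some levels empty, the others are *renumbered* in order. At each position, $p$ plays the first move of lowest level. The state changes only after a failure in which $p$ has moved.

### 4.1 Latest Lowest Level

**LLL algorithm (Latest Lowest Level).** The states are the assignments of levels in which, for every $x$, there are $v_x$ and $c_x\in M_x$ with
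$$\ell(x,a)=\begin{cases}v_x+1&\text{if }a<c_x,\\ v_x&\text{if }a\ge c_x.\end{cases}$$
After a failure, take the last position $x$ of the observation among those with the smallest $v_x$. Raise $\ell(x,c_x)$ by one, and renumber.

The update preserves the required form. At most $2n$ levels are in use, so there are at most $(2n)^n\Delta$ states. The algorithm has two versions, one for each meaning of failure.

**Theorem 4.1** *From any initial state of LLL, the total number of failures through good positions is at most $3nm$ in the version for winning, and at most $2nm$ in the version for drawing.*

**Proof.** Consider winning first. Let $z_1,\dots,z_t$ be the winning positions in $V$, in order of non-decreasing rank. Let $f_i$ be a move at $z_i$ that lowers the rank.

The set of positions on a trace is closed under the strategies used in the play. Hence (G2) gives two facts. A failure through a winning position visits some $z_i$. A failure in which $f_i$ is played at $z_i$ also visits some $z_j$ with $j<i$.

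We may assume $t\ge1$. Put
$$\mu_i=\max_{j\le i}\ell(z_j,f_j),\qquad \Phi=\sum_{(x,a)}\max\{0,\ \mu_t+1-\ell(x,a)\}.$$
Initially $\Phi\le2nm$, and renumbering does not increase $\Phi$. A raise that leaves $\mu_t$ unchanged does not increase $\Phi$ either. It decreases $\Phi$ if the failure visits some $z_i$, because the raised move then has level at most $v_{z_i}\le\mu_t$. A raise that increases $\mu_t$ increases $\Phi$ by at most $m-1$. It therefore suffices to show that $\mu_t$ increases at most $t-1$ times.

Suppose that $(z_i,f_i)$ is raised from level $v$. Some $z_j$ with $j<i$ was visited, so $v\le v_{z_j}\le\mu_{i-1}$. The raise can change only those $\mu_{i'}$ with $i'\ge i$ and $\mu_{i'}=v$. If there is one, then $\mu_{i-1}=v$, and this value remains. So the number of distinct values among $\mu_1,\dots,\mu_t$ never decreases, and it increases whenever $\mu_t$ does. Renumbering preserves this number, which lies between $1$ and $t$. The bound $3nm$ follows.

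For drawing, let the $z_i$ be the drawing positions in $V$, and let $f_i$ lead to a drawing position. By (G1), a loss through a drawing position visits some $z_i$. If $(z_i,f_i)$ is raised, then by (G1) some $z_j$ was visited after $z_i$. The choice of the last position gives $v_{z_i}<v_{z_j}\le\mu_t$. So $\mu_t$ never increases, and $\Phi$ gives the bound $2nm$. □

### 4.2 A linear number of losses

**IL algorithm (Inherited Level).** All assignments of levels are states, so there are at most $m^m$ states. Suppose that $p$ loses after making the moves $e_1,\dots,e_r$. Simultaneously, put $e_r$ on a new highest level, and put each $e_i$ with $i<r$ on level $\max\{\ell(e_i),\ell(e_{i+1})\}$. Then renumber.

**Theorem 4.2** *From any initial state of IL, at most $m$ lost plays pass through drawing positions.*

**Proof.** At each drawing position in $V$ choose a move to a drawing position. If there is no such position, the assertion follows from (G1). Otherwise call a move *low* if its level is at most the highest level of a chosen move. At a drawing position, $p$ always plays a low move.

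If $e_i$ is a chosen move, then by (G1) we have $i<r$, and $e_{i+1}$ is played at a drawing position. So $e_{i+1}$ is low. Hence the update does not raise the highest level of a chosen move, and no move becomes low. A loss through a drawing position contains a low move, and the last low move in it ceases to be low. This can happen at most $m$ times. □

## 5 The lower bound

**Theorem 5.1** *There is an absolute constant $c>0$ such that the following holds for every board with $n\ge2$ positions.*

*(a) Every self-stabilizing D-rule has memory at least $cn\log n$.*

*(b) If $K\ge n$, then every self-stabilizing W-rule with failure bound at most $K$ has memory at least $cn(\log n)^2/\log K$.*

The proof removes positions from play, a few at a time, and follows a decreasing chain of classes. Each removal leaves information in the memory. Either the removed position can be left in many different classes, or the removed set can be recovered from a proper subset of it. We show that if neither happens, then the opponent can force too many failures.

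### 5.1 Patience, nodes and flats

Fix a rule as in (a) or (b). The memory is at least $n$ by Theorem 3.1(a), so we may assume that $n$ is large. Put $\lambda=\lfloor n^{1/15}\rfloor$.

In case (a) let $h=2$. In case (b) let $h$ be the least integer with $\lambda^{h-1}>2K$; then $h\ge2$ and $h=O(\log K/\log n)$. It suffices to prove
$$\log|Q|\ \ge\ \frac{n\log n}{180\,h}. \tag{1}$$
This is clear if $h>\log n$, so assume $h\le\log n$. Put
$$u=\lambda^3,\qquad k=8hu .$$
For large $n$ we have $\lambda\ge2$ and $k\le n^{1/4}$.

Consider the sequences of words, applied from state $q$, in which $x$ is never played with a move other than $0$. The *patience* $\rho_x(q)$ is the largest number of occurrences of $x$ in such a sequence. It is finite by Proposition 2.1. The definition gives:

(P1) If $x$ does not occur in $w$, then $\rho_x(qw)\le\rho_x(q)$.

(P2) If $x$ occurs in $w$ and $s_q(x)=0$, then $\rho_x(qw)<\rho_x(q)$.

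By (P1), $\rho_x$ is constant on every $A$-class with $x\notin A$. We say that $x$ is *wrong* in a set of states if $s_q(x)\neq0$ throughout the set.

A *node* is a triple $(Y,Z,C)$, where $Y\subseteq V$, $C$ is a $Y$-class, and $Z\subseteq V\setminus Y$ consists of positions that are wrong in $C$. There are at most $3^n|Q|$ nodes.

Let $\emptyset\ne S\subseteq Y$, and let $J\subseteq C$ be a $(Y\setminus S)$-class. These determine a *child* $(Y\setminus S,Z',J)$ of the node, where
$$Z'=Z\cup\{x\in S\mid x\text{ is wrong in }J\}.$$
We call $S$ the *removed set* and $|S|$ the *size* of the removal. The parent is determined by the child together with $Y$, because $Z=Z'\setminus Y$ and $C$ is the only $Y$-class containing $J$.

A *flat* of a node $(Y',Z',J)$ is a set $A$ with $Y'\subseteq A\subseteq V$ such that:

(F1) $\rho_x$ is constant on $JA^*$ for every $x\notin A$;

(F2) every $x\in Z'\setminus A$ is wrong in $JA^*$.

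The set $V$ is a flat, and an intersection of flats is a flat. Let $\langle T\rangle$ be the smallest flat containing $T$. If $(Y,Z,C)$ is a parent of the node, then $Y$ is a flat, since $JY^*\subseteq C$.

We single out three kinds of children. In each case the flats are those of the child.

*Kind 1:* $|S|=1$.

*Kind 2:* $2\le|S|\le k$, and $Y=\langle\{y\}\rangle$ for some $y\in S$.

*Kind 3:* $|S|=k$, and $Y=\langle T\rangle$ for some $T\subseteq S$ with $|T|=k-u$.

A given node is a child of kind 1 of at most $n$ parents, of kind 2 of at most $n$ parents, and of kind 3 of at most $\binom n{k-u}$ parents.

Finally, a position $x\in Y$ is *rich* in the node $(Y,Z,C)$ if $C$ contains at least $\lambda$ different $(Y-x)$-classes.

### 5.2 Forcing many failures

**Proposition 5.2** *Let $(Y,Z,C)$ be a node, and let $S\subseteq Y$ consist of $k$ positions, none of them rich. Then the node has a child of kind 2 whose removed set lies in $S$, or a child of kind 3 whose removed set is $S$.*

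**Proof.** Suppose not. In this proof a *class* is a $(Y\setminus S)$-class contained in $C$. The flats of a class are those of the corresponding child.

**Claim 1.** *For every class and every $T\subseteq S$, the flat $\langle T\rangle$ contains fewer than $u$ positions of $S\setminus T$.*

Otherwise let $F$ consist of $u$ such positions. Then $\langle S\setminus F\rangle\supseteq\langle T\rangle\supseteq F$. Hence $\langle S\setminus F\rangle=Y$, and the child is of kind 3. This proves the claim.

For $x\in S$, let $L_x$ be the set of values that $\rho_x$ takes on the $(Y-x)$-classes in $C$. Since $x$ is not rich, $|L_x|<\lambda$. Call $x$ *exposed* in a class $J$ if the value $\rho_x(J)$ belongs to $L_x$.

**Claim 2.** *In every class $J$, fewer than $u$ positions of $S$ are unexposed.*

Let $E$ be the set of exposed positions, and suppose that $|S\setminus E|\ge u$. By Claim 1, the flat $A=\langle E\rangle$ is a proper subset of $Y$.

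Consider the pairs $(S',J')$ in which $\emptyset\neq S'\subseteq S\setminus E$, the set $J'\subseteq C$ is a $(Y\setminus S')$-class, and $\rho_x(J')=\rho_x(J)$ for all $x\in S'$. By (F1), the set $Y\setminus A$ and any $A$-class in $JA^*$ form such a pair. Choose a pair with $|S'|$ smallest. Then $|S'|\ge2$, since otherwise the element of $S'$ would be exposed in $J$.

Take $y\in S'$, and let $A'=\langle\{y\}\rangle$ in the child determined by $S'$ and $J'$. If $A'\ne Y$, then $Y\setminus A'$ and any $A'$-class in $J'(A')^*$ form a smaller pair. So $A'=Y$, and this child is of kind 2. This contradiction proves the claim.

*The game.* Order $S$, and split it into consecutive sets
$$P_1,R_1,P_2,R_2,\dots,P_h,R_h$$
of $4u$ positions each. Let $B_i=P_i\cup R_i$. For $x\in S$ put
$$\Gamma(x,0)=\begin{cases}\{\mathsf{win}\}\cup S&\text{in case (a)},\\ \{\mathsf{win}\}\cup\{y\in S\mid y>x\}&\text{in case (b)}.\end{cases}$$
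All other moves are open. Every position of $S$ is good, as is shown by playing $0$ throughout $S$.

The opponent can always apply any $(Y\setminus S)$-word. He can apply an $S$-word in state $q$ if its last letter $z$ has $s_q(z)\neq0$ and, in case (b), the word is increasing.

He proceeds in *steps*. In a step he moves by $(Y\setminus S)$-words to a chosen state of the current class and applies one $S$-word. He then applies $(Y\setminus S)$-words until he is in a class again. By Proposition 2.2 he can begin in a class in which all of $S$ is wrong.

Call $B_i$ *charged* if at least $3u$ positions of $P_i$ are wrong in the current class.

**Claim 3.** *Suppose that $B_i$ was charged at some time, and that at most $2u$ positions of $P_i$ have occurred in words since then. Then some position of $P_i$ is wrong in the current class.*

Let $J$ be the class at that time. Let $I$ consist of the positions of $P_i$ that were wrong in $J$ and have not occurred since. Then $|I|\ge u$. Put $T=S\setminus I$. By Claim 1, some $x\in I$ lies outside the flat $\langle T\rangle$ of $J$. The current class is contained in $J\langle T\rangle^*$, so $x$ is wrong in it by (F2). This proves the claim.

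*Charging.* A *charging step for $B_i$* is called for if some $x\in P_i$ is exposed and not wrong in the current class. The opponent then chooses a state $q$ of the class with $s_q(x)=0$ and acts as follows.

- If $s_q(y)\ne0$ for some $y\in R_i$, he applies $xy$. This is a *cheap* step.
- Otherwise he applies the word consisting of $x$, then $R_i$ in increasing order, then a position $z\in P_{i+1}$ that is wrong in the current class. This is a *dear* step.

In case (a), $P_3$ means $P_1$. The existence of $z$ will be ensured below. If no charging step for $B_i$ is called for, then $B_i$ is charged, by Claim 2.

**Claim 4.** *Consider a period during which the positions of $B_i$ occur only in charging steps for $B_i$. It contains at most $4u\lambda$ such steps, and at most $2\lambda^2$ of them are dear.*

Let $\varphi_x(q)$ be the number of elements of $L_x$ not exceeding $\rho_x(q)$. Then $0\le\varphi_x\le\lambda$. By (P1) and (P2), $\varphi_x$ can increase only when $x$ is played with a move other than $0$. It decreases when $x$ is exposed and played with move $0$.

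During the period, the positions of $P_i$ are played only with move $0$. So $\sum_{x\in P_i}\varphi_x$ never increases, and each charging step decreases it. This gives at most $4u\lambda$ steps.

The sum $\sum_{y\in R_i}\varphi_y$ lies between $0$ and $4u\lambda$. A cheap step for $B_i$ increases it by at most $\lambda$. A dear step for $B_i$ decreases it by at least $3u$, by Claim 2. Nothing else increases it. The number of dear steps is therefore at most
$$\frac{4u\lambda+4u\lambda^2}{3u}\le2\lambda^2 .$$
This proves the claim.

*Case (a).* Suppose that $B_2$ is charged. The opponent makes one step whose word is a single wrong position of $P_2$. He then makes charging steps for $B_1$ until none is called for. By Claim 4 this takes finitely many steps and uses at most $1+2\lambda^2\le2u$ positions of $P_2$. So Claim 3 supplies all the wrong positions needed.

Now $B_1$ is charged, and he repeats the procedure with the two blocks exchanged. This produces infinitely many losses through the drawing positions of $S$, contrary to (S).

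*Case (b).* Give every block a *credit* of $2u$. As long as some credit is positive, let $j$ be the smallest index with positive credit, and do the following.

- If $j=1$, make a step whose word is a single wrong position of $P_1$, and reduce the credit of $B_1$ by one.
- If $j>1$ and a charging step for $B_{j-1}$ is called for, make it. If it is dear, reduce the credit of $B_j$ by one.
- Otherwise, reset the credit of $B_{j-1}$ to $2u$.

A block is charged whenever it receives credit. While its credit is positive, each occurrence of one of its positions costs one unit. So Claim 3 supplies all the wrong positions needed. By (S) there are only finitely many steps, and fewer than $h$ resets can occur in succession. Hence the procedure stops, with all credits zero.

Let $N_i$ be the total credit spent by $B_i$. Then $N_h=2u$. The block $B_i$ has exactly $N_i/(2u)$ periods of zero credit, and Claim 4 applies to each of them. The credit of $B_{i+1}$ is spent only on dear steps for $B_i$. Consequently,
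$$N_{i+1}\le2\lambda^2\cdot\frac{N_i}{2u}=\frac{N_i}{\lambda},$$
and so $N_1\ge2u\lambda^{h-1}$. One of the $4u$ winning positions of $P_1$ thus occurs in at least $\lambda^{h-1}/2>K$ failures. This contradicts the failure bound. □

### 5.3 Counting the states

Put $\theta=n^{-1/(15h)}$. Let $b_1=b_2=n$ and $b_3=\binom n{k-u}$ be the bounds on the numbers of parents for the three kinds.

**Proposition 5.3** *For every node $(Y,Z,C)$ with $|Y|>n/2$ there are a kind $i$ and a size $j$ such that the node has at least $b_i(16\theta)^{-j}$ children of this kind and size.*

**Proof.** If at least $n/4$ positions are rich, there are at least $\lambda n/4$ children of kind 1. This suffices, since $4/\lambda\le16\theta$.

Otherwise, the set $Y_0$ of positions of $Y$ that are not rich has size $\nu>n/4$. We apply Proposition 5.2 to all its $k$-subsets.

*Case 1: at least half of them are removed sets of children of kind 3.* There are then at least $\frac12\binom\nu k\ge\frac12(n/8)^k/k!$ such children. The ratio of $b_3$ to this number is at most
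$$2\cdot8^k(k/n)^u\ \le\ 16^kn^{-3u/4}\ =\ \bigl(16\,n^{-3/(32h)}\bigr)^k\ \le\ (16\theta)^k .$$

*Case 2: more than half of them contain the removed set of a child of kind 2.* Let $g_j$ be the number of such removed sets of size $j$ in $Y_0$. A random $k$-subset of $Y_0$ contains a given $j$-subset with probability at most $(k/\nu)^j$. Hence
$$\sum_{j=2}^k g_j(k/\nu)^j>\frac12=\sum_{j\ge2}2^{-j}.$$
For some $j\ge2$, therefore, $g_j\ge(\nu/(2k))^j\ge(n^{3/4}/8)^j$. Since $b_2=n\le n^{j/2}$, we obtain $b_2/g_j\le(8n^{-1/4})^j\le(16\theta)^j$. □

**Proof of Theorem 5.1.** For each node with $|Y|>n/2$, fix a kind and a size as in Proposition 5.3. Start at a node $(V,\emptyset,C)$. Repeatedly pass to a uniformly random child of the fixed kind and size, and stop as soon as $|Y|\le n/2$.

We show by induction on $n-|Y|$ that a node $(Y,Z,C)$ is visited with probability at most $(48\theta)^{n-|Y|}$. This is clear for $Y=V$. For any other node, consider a kind $i$ and a size $j$. At most $b_i$ parents can choose the node as a child of this kind and size, and each does so with probability at most $(16\theta)^j/b_i$. At most two kinds have the same size. So the probability of a visit is at most
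$$\sum_{j\ge1}2\,(16\theta)^j(48\theta)^{n-|Y|-j}=(48\theta)^{n-|Y|}.$$

The process stops at one of at most $3^n|Q|$ nodes, each with $n-|Y|\ge n/2$. Therefore
$$1\le3^n|Q|\,(48\theta)^{n/2},$$
an inequality that holds trivially if $48\theta\ge1$. Taking logarithms gives
$$\log|Q|\ \ge\ \frac{n\log n}{30h}-5n .$$
Together with $\log|Q|\ge n$, this proves (1). □

Combining Theorems 3.1, 4.1 and 5.1, we obtain the following.

**Corollary 5.4**

*(a) On boards with $n\ge2$ positions, the least memory of a self-stabilizing D-rule is $\Theta(\log\Delta+n\log n)$.*

*(b) For every fixed $\gamma\ge3$, the least memory of a self-stabilizing W-rule with failure bound at most $n^\gamma$ on a binary board is $\Theta(n\log n)$.*

*(c) Self-stabilizing W-rules with memory $O(n)$ have failure bound $n^{\Omega(\log n)}$.*

## 6 Comments and discussion

(a) *Changing games.* Suppose that a rule has a prescribed initial state, but must remain effective if the game is replaced once, without notice, by another game on the same board. Every reachable state can be reached in the test game with all moves open. So the rule is self-stabilizing on its reachable states, and our lower bounds apply to it.

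(b) *Acyclic games.* Theorem 5.1(b) remains true for rules that are only required to work on acyclic games, even if a topological order of $V$ is given. To see this, admit only increasing words, and let an open move continue only to later positions, $\mathsf{win}$ or $\mathsf{loss}$. The proofs in Subsection 2.3 and Section 5, and that of Theorem 3.1(a), then apply unchanged. Acyclic games have no draws, so on a binary board IL learns to win them with $O(n\log n)$ bits and at most $2n$ failures.

(c) *Initial positions.* Our lower bounds use plays that start at positions that are not good, as the definition of effectiveness in [1] allows. This is essential. If every play starts at a drawing position, one can run LLP and reset all its lists whenever a loss leaves no move to advance. This needs no additional memory and loses $O(m)$ plays from any initial strategy.

(d) *Winning and drawing together.* No rule is self-stabilizing for both purposes. Let $\Gamma(x,0)=\{\mathsf{loop}\}$ and $\Gamma(x,a)=\{\mathsf{loss}\}$ for $a\neq0$, and start every play at $x$. By Proposition 2.1, a self-stabilizing W-rule plays move $1$ infinitely often. It thus loses infinitely often at a drawing position.

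(e) *Cycles.* The linear bound stated for the winning rule LNWP in Theorem 4.6 of the manuscript of [1] needs an assumption such as acyclicity. Consider the one-player game with successor lists
$$x_1:(x_2,\mathsf{loss}),\qquad x_2:(x_3,\mathsf{win}),\qquad x_3:(x_1,\mathsf{loss}).$$
All three positions are winning. The first play from $x_1$ is a draw. After it, LNWP permanently switches the last position visited to $\mathsf{loss}$, and all later plays from that position are lost. The rule LLL avoids this by returning to discarded moves. We have not used that theorem.

(f) *Open problems.* On a binary board, a self-stabilizing W-rule with exactly $n$ bits has an exponential failure bound. For $O(n)$ bits we have proved only $n^{\Omega(\log n)}$, and we do not know whether the failure bound must still be exponential. We also do not know whether the least memory of a self-stabilizing D-rule on a binary board is $(1+o(1))\,n\log n$, the amount used by LLL.
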